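# Optimality conditions at almost every solution of robust multiobjective problems and the Radon–Nikodým property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at how many weakly robust efficient solutions of a locally Lipschitz multiobjective problem the scalarized Fritz John condition can fail. Let the decision space be separable and Asplund, and let the image space be an Asplund space ordered by a cone with nonempty interior. We prove that the condition holds at almost every solution of every problem if and only if the order-unit embedding of the image space is a Radon–Nikodým operator. For a normal cone, this means that the image space has the Radon–Nikodým property. The conclusion is sharp: unless the dual cone has a norm compact base, any null subset of the line can consist of efficient solutions without multipliers. Finally, every Banach space without the Radon–Nikodým property is the image space of a problem on the plane in which every point is weakly efficient and the Mond–Weir dual has no feasible point.

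**Keywords** Robust multiobjective optimization · Optimality conditions · Duality · Limiting subdifferential · Radon–Nikodým property

**Mathematics Subject Classification (2020)** 90C29 · 90C46 · 49J52 · 46B22

## 1 Introduction

*Robust optimization* requires a decision to be feasible under every scenario of an uncertainty set [2]. For finitely many nonsmooth objectives, Chuong [5] obtained optimality conditions in terms of the limiting subdifferential. Saadati and Oveisiha [15] formulated such conditions, and the associated duality, for locally Lipschitz mappings between Asplund spaces.

In an infinite-dimensional image space, the usual proofs produce multipliers that converge only weak\*. One then either keeps a fuzzy or coderivative condition, as in Zheng and Ng [19], or assumes some compactness of difference quotients. The second route is taken by El Abdouni and Thibault [7], by Mordukhovich [13, Theorem 3.28], and recently by Mao and Ye [12]. To our knowledge, nobody has asked how many solutions can lack a multiplier when the objective is merely Lipschitz. The question matters because, with infinitely many criteria, the solution set can fill the decision space.

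Throughout, $Z\ne\{0\}$ is a separable Asplund space, $Y\ne\{0\}$ is a Banach space, and $K\subset Y$ is a pointed closed convex cone with nonempty interior. Let $f:Z\to Y$ be locally Lipschitz, let $\mathcal U$ be a sequentially compact topological space, and let $g_i:Z\times\mathcal U\to\mathbb R$. We study the *robust* problem

$$
(\mathrm{RP})\qquad \min\nolimits_K\ f(z)\quad\text{s.t.}\quad g_i(z,u)\le0\quad\forall u\in\mathcal U,\ i=1,\dots,n,
$$

and denote its feasible set by $F$.

**Definition 1.1.** Let $\bar z\in F$.

(i) $\bar z$ is a *robust efficient solution*, written $\bar z\in\mathcal S(RP)$, if $f(z)-f(\bar z)\notin-K\setminus\{0\}$ for all $z\in F$.

(ii) $\bar z$ is a *weakly robust efficient solution*, written $\bar z\in\mathcal S^w(RP)$, if $f(z)-f(\bar z)\notin-\operatorname{int}K$ for all $z\in F$.

The *exceptional set* $\mathcal E(RP)$ consists of the points of $\mathcal S^w(RP)$ at which the Fritz John condition (2.2) below fails. Theorem 3.2 of [15] asserts that this set is empty when $Y$ is Asplund. We show that for an Asplund space $Y$ there are in fact three cases.

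1. If the dual cone has a norm compact base, the exceptional set is always empty.
2. If it does not, but $K$ is a *Radon–Nikodým cone* (Definition 2.1), the exceptional set is always null. For $Z=\mathbb R$ it can contain any prescribed null set.
3. If $K$ is not a Radon–Nikodým cone, the exceptional set can fill an arbitrarily large proportion of the line, even when all scalarizations are $C^1$.

The third case is our main result. We also prove that if $Y$ is any Banach space without the Radon–Nikodým property, then $\mathcal E(RP)=\mathbb R^2$ for a suitable cone and objective.

Section 2 collects definitions and auxiliary results. Section 3 proves the classification, and Section 4 treats duality.

## 2 Preliminaries

We write $B_X$ for the closed unit ball of $X$, $K^+$ for the dual cone of $K$, and $|A|$ for the Lebesgue measure of $A\subset\mathbb R$. The Fréchet, limiting and Clarke subdifferentials are denoted by $\widehat\partial$, $\partial$ and $\partial_C$; see [6, 13].

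For a locally Lipschitz function $\varphi$, the set $\partial\varphi(\bar z)$ consists of the weak\* limits of sequences $z_k^*\in\widehat\partial\varphi(z_k)$ with $z_k\to\bar z$. It is weak\* closed, because bounded subsets of $Z^*$ are weak\* metrizable.

A subset of $Z$ is *Gaussian null* if it is negligible for every nondegenerate Gaussian measure. In finite dimensions these are the Lebesgue null sets. A Banach space has the *Radon–Nikodým property* (RNP) if and only if every Lipschitz curve in it is differentiable almost everywhere [3, Theorem 5.21].

**Lemma 2.1** (See [13, Theorems 2.33, 3.36, 3.46 and 3.57]). *Let $\varphi,\varphi_1,\dots,\varphi_m$ be Lipschitz around $\bar z\in Z$.*

(i) *If $\varphi_1+\varphi_2$ has a local minimum at $\bar z$ and $\varepsilon>0$, there are $z_j\in\bar z+\varepsilon B_Z$ and $z_j^*\in\widehat\partial\varphi_j(z_j)$ with $\|z_1^*+z_2^*\|\le\varepsilon$.*

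(ii) *$\partial(\varphi_1+\varphi_2)(\bar z)\subset\partial\varphi_1(\bar z)+\partial\varphi_2(\bar z)$.*

(iii) *Each element of $\partial(\max_j\varphi_j)(\bar z)$ belongs to $\partial(\sum_j\lambda_j\varphi_j)(\bar z)$ for some convex combination of the functions active at $\bar z$.*

(iv) *$\partial_C\varphi(\bar z)=\mathrm{cl}^*\mathrm{co}\,\partial\varphi(\bar z)$.*

We also need Simons' inequality.

**Lemma 2.2** (See [16]). *Let $(w_k)$ be a uniformly bounded sequence of real functions on a set $S$, and let $T\subset S$. Suppose that every $\sum_k\lambda_kw_k$ with $\lambda_k\ge0$ and $\sum_k\lambda_k=1$ attains its supremum over $S$ at a point of $T$. Then*

$$
\sup_T\ \limsup_k w_k\ \ge\ \inf\Big\{\sup_S w\ \Big|\ w\in\mathrm{co}\{w_k\}\Big\}.
$$

Let $X$ be a separable Banach space and $V\subset X^*$ a separable closed $1$-norming subspace, so that $X\subset V^*$ isometrically. Integrals of $V^*$-valued maps are taken in the weak\* sense.

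We call a bounded weak\* measurable map $\phi:C\to V^*$, with $C\subset\mathbb R$ measurable, an *$X$-density* if $\int_A\phi\in X$ for every bounded measurable $A\subset C$. This property is preserved by restrictions, linear combinations and affine changes of variable. The next lemma is classical.

**Lemma 2.3.** *For every $1$-Lipschitz $h:[0,1]\to X$ there is a weak\* Borel $X$-density $\phi:[0,1]\to B_{V^*}$ with $h(t)-h(s)=\int_s^t\phi$.*

*Proof.* On a Borel set of full measure, $\langle v,h\rangle$ is differentiable for all $v$ in a countable dense subset of $V$. On this set the difference quotients of $h$ converge weak\*. Let $\phi$ be their limit there, and $0$ elsewhere. The integral formula follows, so $\int_A\phi\in X$ for finite unions $A$ of intervals. The estimate $\|\int_A\phi-\int_{A'}\phi\|\le|A\triangle A'|$ extends this to all measurable sets. ∎

We use Pettis' theorem in the following form. Suppose a bounded map from $[0,1]$ into a separable Banach space has measurable compositions with a countable norming set of functionals. Then it is Bochner integrable, so its indefinite integral is differentiable almost everywhere.

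Fix $e\in\operatorname{int}K$ and put

$$
Q:=\{b\in K^+\mid\langle b,e\rangle=1\},\qquad J:Y\to C(Q),\quad (Jy)(b):=\langle b,y\rangle .
$$

Here $Q$ carries the weak\* topology, in which it is a compact convex base of $K^+$. We have

$$
y\in K\iff Jy\ge0\text{ on }Q,\qquad y\in\operatorname{int}K\iff Jy>0\text{ on }Q.\tag{2.1}
$$

Thus $\|Jy\|=\min\{\lambda\mid\lambda e\pm y\in K\}$ is the order-unit norm. Another choice of $e$ gives an equivalent norm. The cone is *normal* when $J$ is an isomorphic embedding.

**Definition 2.1.** We call $K$ a *Radon–Nikodým cone* if $J$ is a Radon–Nikodým operator, that is, if $J\circ h$ is differentiable almost everywhere for every Lipschitz $h:[0,1]\to Y$.

*Remark 2.1.* (i) If $Y$ has the RNP, then $K$ is a Radon–Nikodým cone. The converse holds if $K$ is normal.

(ii) By the Arzelà–Ascoli and Schauder theorems, $Q$ is norm compact if and only if $J$ is compact. Compact operators are Radon–Nikodým operators.

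*Example 2.2.* In $Y=\mathbb R\times X$, the cone $\{(\alpha,x)\mid\alpha\ge\|x\|\}$ is normal, and $Q=\{1\}\times B_{X^*}$. The choices $X=\mathbb R^m$, $\ell_2$ and $c_0$ give the three cases of the introduction. The first case also contains $H^1(0,1)$ with its pointwise order.

**Assumptions** (See [5, 15]). Put

$$
\psi_i(z):=\max_{u\in\mathcal U}g_i(z,u),\qquad \mathcal U_i(z):=\{u\mid g_i(z,u)=\psi_i(z)\}.
$$

We assume the following for every $\bar z\in Z$ and every $i$.

- (A1) The functions $g_i(\cdot,u)$ are Lipschitz on a common neighborhood of $\bar z$, with a common constant.
- (A2) The function $g_i(\bar z,\cdot)$ is upper semicontinuous.
- (A3) If $z_k\to\bar z$, $u_k\to\bar u\in\mathcal U_i(\bar z)$, and $z_k^*\in\partial_zg_i(z_k,u_k)$ converges weak\* to $z^*$, then $z^*\in\partial_zg_i(\bar z,\bar u)$.

The sets

$$
G_i(z):=\mathrm{cl}^*\mathrm{co}\bigcup\{\partial_zg_i(z,u)\mid u\in\mathcal U_i(z)\}
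$$

are then nonempty, convex and weak\* compact.

**Lemma 2.4** (Cf. [15, Lemma 2.3]). *One has $\partial_C\psi_i(\bar z)\subset G_i(\bar z)$.*

*Proof.* Fix $v\in Z$. Let $z_k\to\bar z$ and $\tau_k\downarrow0$ realize the Clarke derivative $\psi_i^\circ(\bar z;v)$. Choose $u_k\in\mathcal U_i(z_k+\tau_kv)$, and pass to a subsequence with $u_k\to\bar u$. By (A1), $g_i(\bar z,u_k)\to\psi_i(\bar z)$. Hence $\bar u\in\mathcal U_i(\bar z)$ by (A2).

The $k$-th difference quotient of $\psi_i$ is at most that of $g_i(\cdot,u_k)$. By Lebourg's mean value theorem and Lemma 2.1(iv), the latter is at most $\langle z_k^*,v\rangle+1/k$, where $z_k^*\in\partial_zg_i(c_k,u_k)$ and $c_k\to\bar z$. A subsequence of $(z_k^*)$ converges weak\*, and its limit lies in $G_i(\bar z)$ by (A3). So $\psi_i^\circ(\bar z;\cdot)$ is bounded above by the support function of $G_i(\bar z)$. ∎

**Definition 2.2.** A point $\bar z\in F$ satisfies the *robust Fritz John condition* if there is a nonzero pair $(y^*,\mu)\in K^+\times\mathbb R^n_+$ with

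$$
0\in\partial\langle y^*,f\rangle(\bar z)+\sum_{i=1}^n\mu_iG_i(\bar z),\qquad \mu_i\psi_i(\bar z)=0,\quad i=1,\dots,n.\tag{2.2}
$$

It satisfies the *constraint qualification* (CQ) if $0\notin\mathrm{co}\bigcup\{G_i(\bar z)\mid\psi_i(\bar z)=0\}$.

Unlike [15, Definition 2.3], this qualification treats the active constraints jointly, which forces $y^*\ne0$ in (2.2).

Our counterexamples are *unconstrained*. Formally, $n=1$ and $g_1(z,u)=\arctan\langle z_0^*,z\rangle-2$ for some $z_0^*\ne0$. Then $F=Z$, and both versions of (CQ) hold. Condition (2.2) reduces to $0\in\partial\langle b,f\rangle(\bar z)$ for some $b\in Q$.

## 3 Robust necessary optimality conditions

We first bound the exceptional set by standard methods. We then show that neither the hypotheses nor the conclusions can be improved.

**Lemma 3.1.** *If $\bar z\in\mathcal S^w(RP)$ and $J\circ f$ is Gâteaux differentiable at $\bar z$, then (2.2) holds.*

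*Proof.* Let $A:Z\to C(Q)$ be the derivative. For $b\in Q$, the Gâteaux derivative of $\langle b,f\rangle$ is $v\mapsto(Av)(b)$. It depends affinely and weak\* continuously on $b$, so these derivatives form a weak\* compact convex set $G_0$.

The convex hull of $G_0$ and of the sets $G_i(\bar z)$ with $\psi_i(\bar z)=0$ is weak\* compact. Suppose it omits $0$. Then there is $v\in Z$ at which all its elements are at most $-1$. For small $\tau>0$, Lemma 2.4 gives $\bar z+\tau v\in F$, and (2.1) gives $f(\bar z+\tau v)-f(\bar z)\in-\operatorname{int}K$. This is impossible, so the convex hull contains $0$.

It remains to check that the Gâteaux derivative of a locally Lipschitz function $\varphi$ at $\bar z$ belongs to $\partial\varphi(\bar z)$. We may assume that the derivative is $0$. Let $L\subset Z$ be a finite-dimensional subspace and $\varepsilon>0$. The restriction of $\varphi$ to $\bar z+L$ is Fréchet differentiable at $\bar z$. Hence, for large $M$, the function

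$$
\varphi+\varepsilon\|\cdot-\bar z\|+M\operatorname{dist}(\cdot,\bar z+L)
$$

has a local minimum at $\bar z$. Lemma 2.1(i) gives $z\in\bar z+\varepsilon B_Z$ and $z^*\in\widehat\partial\varphi(z)$ with $\|z^*|_L\|\le2\varepsilon$. Let $\varepsilon\to0$ along an increasing sequence of subspaces $L$ with dense union. The resulting subgradients are bounded and converge weak\* to $0$. ∎

**Theorem 3.2.**

(i) *If $Q$ is norm compact, then $\mathcal E(RP)=\emptyset$.*

(ii) *If $K$ is a Radon–Nikodým cone, then $\mathcal E(RP)$ is Gaussian null.*

*Proof.* (i) Let $\bar z\in\mathcal S^w(RP)$, let $\ell$ be a Lipschitz constant of $f$ near $\bar z$, and let $Q_k\subset Q$ be a finite $1/k$-net. The function

$$
\max\Big\{\max_{b\in Q_k}\langle b,f(z)-f(\bar z)\rangle,\ \max_i\psi_i(z)\Big\}+\frac\ell k\|z-\bar z\|
$$

has the local minimum $0$ at $\bar z$. By Lemma 2.1(ii) and (iii), there are $y_k^*\in[0,1]Q$ and $\mu^k\in\mathbb R^n_+$ such that $\langle y_k^*,e\rangle+\sum_i\mu_i^k=1$, $\mu_i^k\psi_i(\bar z)=0$, and

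$$
\operatorname{dist}\Big(0,\ \partial\big(\langle y_k^*,f\rangle+\textstyle\sum_i\mu_i^k\psi_i\big)(\bar z)\Big)\le\ell/k .
$$

A subsequence of $(y_k^*,\mu^k)$ converges in norm to some $(y^*,\mu)\ne0$. The corresponding Lagrangians differ from the limit Lagrangian by functions whose local Lipschitz constants tend to $0$. The sum rule and the closedness of the subdifferential give $0\in\partial(\langle y^*,f\rangle+\sum_i\mu_i\psi_i)(\bar z)$. Now apply Lemmas 2.1(ii) and 2.4.

(ii) We adapt the proof of the infinite-dimensional Rademacher theorem. Let $\gamma$ be a nondegenerate Gaussian measure. Choose a sequence $(v_k)$ in its Cameron–Martin space that is dense in $Z$.

Let $N_k$ be the Borel set where $J\circ f$ has no two-sided derivative in the direction $v_k$. By hypothesis, $N_k$ is null on every line parallel to $v_k$. Fubini's theorem gives $\int_{\mathbb R}\gamma(N_k-tv_k)\,dt=0$. Translation by $tv_k$ preserves $\gamma$-null sets [4], so $\gamma(N_k)=0$.

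Choose a countable set $D\subset Q$ whose evaluations norm the separable space $\overline{\operatorname{span}}\,Jf(Z)$. The scalar functions $\langle b,f\rangle$, $b\in D$, are Gâteaux differentiable $\gamma$-almost everywhere [3, Chapter 6].

Take a point outside $\bigcup_kN_k$ at which all of them are differentiable. By the Lipschitz property, $J\circ f$ has a derivative there in every direction. This derivative is linear in the direction, because its evaluations on $D$ are. Thus $J\circ f$ is Gâteaux differentiable $\gamma$-almost everywhere, and Lemma 3.1 applies. ∎

The next two constructions produce curves $f:\mathbb R\to Y$ satisfying

$$
\min_{b\in Q}\langle b,f(t)-f(s)\rangle<0<\max_{b\in Q}\langle b,f(t)-f(s)\rangle\qquad(s<t).\tag{3.1}
$$

By (2.1), the unconstrained problem then has $\mathcal S(RP)=\mathcal S^w(RP)=\mathbb R$. The first construction uses nested open sets in the manner of Zahorski [18].

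**Theorem 3.3.** *Let $Y$ be Asplund, and suppose that $Q$ is not norm compact. For every null set $N\subset\mathbb R$ there is a Lipschitz $f:\mathbb R\to Y$ satisfying (3.1) such that each $\langle b,f\rangle$, $b\in Q$, has strict derivative $1$ at every point of $N$. In particular, $N\subset\mathcal E(RP)$.*

*Proof.* Since $J$ is not compact, some bounded sequence in $Y$ has a uniformly separated image. Its closed span has a separable dual, so it has a weakly Cauchy subsequence. Taking bounded multiples of consecutive differences, we obtain a weakly null sequence $(y_k)$ and points $b_k\in Q$ with $\langle b_k,y_k\rangle=13$.

Bounded sets in $Y^*$ are weak\* relatively sequentially compact, so we may assume that $b_k\to\bar b\in Q$ weak\*. Replace $y_k$ by $y_k-\langle\bar b,y_k\rangle e$. The sequence remains weakly null, and now $\langle b_k,y_m\rangle\to0$ when either index tends to infinity with the other fixed. A further subsequence, indexed by $k\ge0$, satisfies

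$$
\langle\bar b,y_k\rangle=0,\qquad\langle b_k,y_k\rangle\ge12,\qquad|\langle b_k,y_m\rangle|\le1\quad(k\ne m).
$$

By outer regularity, there are open sets $\mathbb R=O_0\supset O_1\supset\cdots\supset N$ such that, for $k\ge1$,

$$
|O_k|\le2^{-k},\qquad\int_{O_{k+1}}\frac{d\tau}{\operatorname{dist}(\tau,\mathbb R\setminus O_k)}\le\frac12 .
$$

Put $k(\tau):=k$ on $O_k\setminus O_{k+1}$. This defines $k(\tau)$ almost everywhere. Set

$$
f(t):=\int_0^t(e-y_{k(\tau)})\,d\tau .
$$

Let $I=[s,t]$ with $s<t$, and let $j$ be the largest index with $I\subset O_j$. Then $\operatorname{dist}(\cdot,\mathbb R\setminus O_{j+1})\le|I|$ on $I$, so $|I\cap O_{j+2}|\le|I|/2$. Hence for $k=j$ or $k=j+1$, the set $O_k\setminus O_{k+1}$ occupies at least a quarter of $I$. For this $k$,

$$
\langle b_k,f(t)-f(s)\rangle\le|I|-3|I|+|I|<0,\qquad\langle\bar b,f(t)-f(s)\rangle=|I|>0 .
$$

This proves (3.1). Finally, each $O_k$ is a neighborhood of $N$, and almost everywhere on it

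$$
|\langle b,f\rangle'-1|\le\sup_{m\ge k}|\langle b,y_m\rangle| .
$$

The right-hand side tends to $0$, which gives the strict derivative. ∎

For the main theorem we need a derivative in the bidual that is positive on $Q$ but has infimum zero there. The next lemma provides one. It is a variant of the theorem of Rodé and Godefroy on norm separable boundaries [14, 8], stated so that it permits a measurable selection.

**Lemma 3.4.** *Let $X^*$ be separable, let $e\in X$, and let $Q\subset X^*$ be weak\* compact with $\langle b,e\rangle=1$ on $Q$. Suppose that $w\in B_{X^{**}}$ is not weak\* continuous on $Q$. Then there are $\sigma\in\{-1,1\}$, $y\in X$ and $r>0$ such that $\chi:=\sigma w+y$ satisfies*

$$
\inf_{b\in Q}\langle b,\chi\rangle=0,\qquad\inf_{b\in Q,\ \|b-d\|<r}\langle b,\chi\rangle>0\quad\text{for all }d\in Q.\tag{3.2}
$$

*Proof.* Let $S$ be the closure of the graph of $w|_Q$ in $(Q,w^*)\times\mathbb R$. It is compact, and it is larger than the graph because $w|_Q$ is discontinuous. After replacing $w$ by $-w$ if necessary, there is $(b_0,\rho_0)\in S$ with $\delta:=\rho_0-\langle b_0,w\rangle>0$.

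By Goldstine's theorem and the separability of $X^*$, there are $x_k\in B_X$ converging weak\* to $w$. Put $w_k(b,\rho):=\rho-\langle b,x_k\rangle$. Discarding finitely many terms, we have $w_k(b_0,\rho_0)\ge\delta/2$ for all $k$. On the set

$$
T:=\{(b,\rho)\in S\mid\rho-\langle b,w\rangle\le\delta/4\}
$$

we have $\lim_kw_k\le\delta/4$. So the conclusion of Lemma 2.2 fails. Consequently, for some $x=\sum_k\lambda_kx_k\in X$, no maximizer of $\rho-\langle b,x\rangle$ over $S$ lies in $T$.

The maximum equals $c:=\sup_{b\in Q}\langle b,w-x\rangle$. Thus $\chi:=ce+x-w$ has infimum $0$ on $Q$.

Let $r:=\delta/8$, and suppose that a minimizing sequence $(b_j)$ for $\chi$ lies in a ball of radius $r$. Any cluster point $(b,\rho)\in S$ of $(b_j,\langle b_j,w\rangle)$ is one of the above maximizers. Closed balls are weak\* closed, so $\|b_j-b\|\le2r$. Hence $|\rho-\langle b,w\rangle|\le\delta/4$ and $(b,\rho)\in T$, a contradiction. ∎

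**Theorem 3.5.** *Let $Y$ be Asplund, suppose that $K$ is not a Radon–Nikodým cone, and let $0<\varepsilon<1/2$. There are a Lipschitz $f:\mathbb R\to Y$ satisfying (3.1) and a closed $1$-periodic set $E$ such that:*

(i) *$\langle y^*,f\rangle$ is of class $C^1$ for every $y^*\in Y^*$;*

(ii) *$|E\cap[0,1]|>1-2\varepsilon$;*

(iii) *$\langle b,f\rangle'(t)>0$ for all $t\in E$ and $b\in Q$.*

*In particular, $E\subset\mathcal E(RP)$.*

*Proof.* Take a $1$-Lipschitz $h:[0,1]\to Y$ such that $J\circ h$ is nondifferentiable on a set of positive measure. Let $X$ be the closed span of $e$ and the range of $h$. Since $Y$ is Asplund, $X^*$ is separable.

The curve $f$ will take values in $X$, so we replace $Q$ by the set of its restrictions to $X$. This does not change $\|Jx\|$ for $x\in X$. Now $Q$ has a countable norm dense subset $D$, and its weak\* topology is given by a metric $\varrho$. Let $\phi:[0,1]\to B_{X^{**}}$ be given by Lemma 2.3 with $V=X^*$.

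**Step 1: Discontinuity of the derivative.** The restriction $\phi(t)|_Q$ is weak\* continuous exactly when

$$
\inf_{j\in\mathbb N}\ \sup\{\langle b-b',\phi(t)\rangle\mid b,b'\in D,\ \varrho(b,b')<1/j\}=0 .
$$

So the set $A$ of those $t$ for which it is discontinuous is Borel.

Suppose that $|A|=0$. Then $t\mapsto\phi(t)|_Q$ takes values almost everywhere in the separable space $C(Q)$, and it is Bochner integrable by Pettis' theorem. Its indefinite integral is $J\circ h-Jh(0)$, which is therefore differentiable almost everywhere. This contradicts the choice of $h$. Hence $|A|>0$.

**Step 2: Selection of a derivative that does not attain its infimum.** Consider the quadruples $(t,\sigma,y,j)\in A\times\{-1,1\}\times X\times\mathbb N$ for which $\sigma\phi(t)+y$ satisfies (3.2), with $r=1/j$ and with $D$ in place of $Q$ throughout. They form a Borel set, which projects onto $A$ by Lemma 3.4. The Jankov–von Neumann theorem [10, Theorem 18.1] gives a Lebesgue measurable selection $(\sigma(t),y(t),j(t))$.

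By Lusin's theorem, there is a compact $C\subset A$ with $|C|>0$ on which $\sigma$ is constant, $y$ is norm continuous, and $\phi$ is weak\* continuous. Then $\chi:=\sigma\phi+y$ is a weak\* continuous $X$-density on $C$.

Fix $t\in C$. Each $b\in Q$ lies in an open ball of radius $1/j(t)$ centered in $D$, and it is a norm limit of points of $D$ in that ball. Therefore

$$
\langle b,\chi(t)\rangle>0\ \text{ for all }b\in Q,\qquad\inf_{b\in Q}\langle b,\chi(t)\rangle=0\qquad(t\in C).\tag{3.3}
$$

**Step 3: Extension to the line.** Put $\eta:=\varepsilon/16$. Fix a density point $t_0$ of $C$ and any $b_0\in Q$. Multiply $\chi$ by a positive constant so that $\langle b_0,\chi(t_0)\rangle>2$. Then choose $b_1\in Q$ with $\langle b_1,\chi(t_0)\rangle<\eta$. Let $M$ bound $\|\chi\|$, and put

$$
W:=\{w\in MB_{X^{**}}\mid\langle b_0,w\rangle>2,\ \langle b_1,w\rangle<\eta\}.
$$

Restrict $\chi$ to a short interval around $t_0$ and rescale that interval to $[0,1]$. After trimming, we may assume that $C\subset(0,1)$, $|C|>1-\varepsilon$ and $\chi(C)\subset W$. Extend $C$ and $\chi$ with period $1$.

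The set $W$ is convex, and its weak\* topology is induced by a norm $\|\cdot\|_0$. By Goldstine's theorem, $W\cap X$ is weak\* dense in $W$.

Divide the components of $\mathbb R\setminus C$, periodically and locally finitely, into closed intervals that are no longer than their distance to $C$. For each division point $s$, choose a nearest point $c(s)\in C$ and a value $\chi(s)\in W\cap X$ with

$$
\|\chi(s)-\chi(c(s))\|_0\le|s-c(s)| .
$$

Make these choices periodically, and interpolate affinely between division points.

If $t\notin C$ tends to $c\in C$, the two division points $s$ enclosing $t$ satisfy $|s-t|\le|t-c|$. So $s\to c$ and $c(s)\to c$. It follows that $\chi:\mathbb R\to W$ is weak\* continuous. Off $C$ it is $X$-valued and norm continuous, so it is still an $X$-density.

The function $m(t):=\max\{0,\inf_{b\in Q}\langle b,\chi(t)\rangle\}$ is continuous off $C$. It is upper semicontinuous, nonnegative and zero on $C$, so it is continuous everywhere. Also $m<\eta$. Replace $\chi$ by $\chi-me$. This preserves (3.3), and for all $t\in\mathbb R$ it gives

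$$
\langle b_0,\chi(t)\rangle>1,\qquad\langle b_1,\chi(t)\rangle<\eta,\qquad\inf_{b\in Q}\langle b,\chi(t)\rangle\le0 .\tag{3.4}
$$

**Step 4: A perturbation that makes every point efficient.** For each $k$, the periodic open sets $\{t\mid\langle b,\chi(t)\rangle<4^{-k}\eta\}$, $b\in Q$, cover $\mathbb R$. Using Lebesgue numbers, choose $\infty=r_0>r_1>r_2>\cdots\to0$ such that

$$
0<t-s\le r_k\ \Longrightarrow\ \text{some }b\in Q\text{ has }\langle b,\chi\rangle<4^{-k}\eta\text{ on }[s,t].\tag{3.5}
$$

For $k=0$ one takes $b=b_1$.

For $k\ge0$, choose an integer $N_k\ge1/r_{k+1}$. Let $\theta_k:\mathbb R\to[0,1]$ have period $1/N_k$ and consist of one triangular peak of height $1$ per period, whose base occupies the fraction $2^{-k-1}\varepsilon$ of the period. Put

$$
\theta:=\sum_{k\ge0}2^{-k-1}\theta_k,\qquad f(t):=\int_0^t(\chi-\theta e),\qquad E:=C\cap\{\theta=0\}.
$$

The function $\theta$ is continuous, $0\le\theta\le1$, and $|\{\theta>0\}\cap[0,1]|\le\varepsilon$. So $f$ is an $X$-valued Lipschitz curve, and (i) and (ii) hold. Assertion (iii) follows from (3.3).

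Let $s<t$, and choose $k$ with $r_{k+1}<t-s\le r_k$. Whole periods of $\theta_k$ fill at least half of $[s,t]$, and the mean value of $\theta_k$ is $2^{-k-2}\varepsilon$. Hence

$$
\int_s^t\theta\ \ge\ 2^{-k-1}\cdot2^{-k-2}\varepsilon\cdot\frac{t-s}2\ =\ 4^{-k}\eta\,(t-s).
$$

By (3.5), some $b\in Q$ has $\langle b,f(t)-f(s)\rangle<0$. By (3.4), $\langle b_0,f(t)-f(s)\rangle>0$. This proves (3.1). ∎

The classification now follows.

**Corollary 3.6.** *Fix $Z$, an Asplund space $Y$, and the cone $K$.*

(i) *$\mathcal E(RP)$ is empty for every problem if and only if $Q$ is norm compact.*

(ii) *$\mathcal E(RP)$ is Gaussian null for every problem if and only if $K$ is a Radon–Nikodým cone. If $K$ is normal, this holds if and only if $Y$ has the RNP.*

(iii) *Let $Z=\mathbb R$, and let $K$ be a Radon–Nikodým cone for which $Q$ is not norm compact. A set is contained in the exceptional set of some problem if and only if it is Lebesgue null.*

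*Proof.* For $Z=\mathbb R$, combine Theorems 3.2, 3.3 and 3.5 with Remark 2.1. For general $Z$, compose the curves with a nonzero $z_0^*\in Z^*$. Every point of $Z$ is then efficient. On the preimage of $N$ or $E$, every scalarization by $b\in Q$ has a nonzero strict derivative. The preimage of $E$ has positive measure for each nondegenerate Gaussian measure. ∎

*Remark 3.1.* By Example 2.2 and Theorem 3.3, Theorem 3.2 of [15] needs an additional hypothesis, even for a Hilbert image space. Its proof identifies $\partial\langle y^*,f\rangle$ with the normal coderivative of $f$. The formula cited there, [13, Theorem 1.90], concerns the mixed coderivative. The normal version [13, Theorem 3.28] assumes weak\* strict Lipschitz continuity. Corollary 3.6 determines exactly which orders allow one to dispense with such assumptions, either at every solution or at almost every solution.

*Remark 3.2.* (i) The set $E$ in Theorem 3.5 cannot have full measure. Otherwise every $\langle b,f\rangle$ would be increasing, contrary to (3.1).

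(ii) Theorem 3.5 fails without the Asplund assumption. Take $X=L_1[0,1]$ in Example 2.2, so that $K$ is not a Radon–Nikodým cone. By weak sequential completeness, a Lipschitz curve with $C^1$ scalarizations has a weak derivative in $Y$. It is then differentiable almost everywhere by Pettis' theorem, and Lemma 3.1 applies.

## 4 Robust duality

Following [15], we consider the Mond–Weir dual

$$
(\mathrm{RD}_{MW})\qquad\max\nolimits_K\ \{f(z)\mid(z,y^*,\mu)\in F_{MW}\}.
$$

Here $F_{MW}$ consists of the triples in $Z\times(K^+\setminus\{0\})\times\mathbb R^n_+$ such that

$$
0\in\partial\langle y^*,f\rangle(z)+\sum_i\mu_iG_i(z),\qquad\mu_i\psi_i(z)\ge0,\quad i=1,\dots,n.
$$

Recall from [15] that $(f,g)$ is *type I pseudo convex* at $\bar z$ if, for all $z\in Z$, $y^*\in K^+$, $u\in\mathcal U$ and $i$,

$$
\begin{aligned}
\langle y^*,f\rangle(z)<\langle y^*,f\rangle(\bar z)&\ \Longrightarrow\ \langle v^*,z-\bar z\rangle<0\quad\forall v^*\in\partial\langle y^*,f\rangle(\bar z),\\
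g_i(z,u)\le g_i(\bar z,u)&\ \Longrightarrow\ \langle v^*,z-\bar z\rangle\le0\quad\forall v^*\in\partial_zg_i(\bar z,u).
\end{aligned}
$$

We first record two situations in which primal solutions yield dual feasible points with the same value. The second uses a minimax argument in the spirit of [9].

**Theorem 4.1** (Dual Feasibility). *Let $\mathcal S_0$ be the set of points of $\mathcal S^w(RP)$ that satisfy (CQ).*

(i) *If $K$ is a Radon–Nikodým cone, every $\bar z\in\mathcal S_0$ outside a Gaussian null set extends to a triple $(\bar z,y^*,\mu)\in F_{MW}$.*

(ii) *If $(f,g)$ is type I pseudo convex at every point of $Z$, every $\bar z\in\mathcal S_0$ does so, whatever the cone $K$.*

*Proof.* Part (i) follows from Theorem 3.2(ii).

For (ii), we first show that each function $\varphi=\langle b,f\rangle$ or $\varphi=g_i(\cdot,u)$ is quasiconvex. Suppose that $\varphi(c)>\max\{\varphi(a),\varphi(a')\}$ for some $c\in(a,a')$. Moving $a$ toward $c$, we may assume that $\varphi(a)<\varphi(c)$ and that $\varphi>\varphi(a')$ on $[a,c]$. The mean value theorem and Lemma 2.1(iv) give $z\in(a,c)$ and $v^*\in\partial\varphi(z)$ with $\langle v^*,a'-z\rangle>0$. Since $\varphi(a')<\varphi(z)$, this contradicts the hypothesis.

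In particular, $F$ is convex. Sion's theorem [17] gives

$$
\max_{b\in Q}\inf_{z\in F}\langle b,f(z)-f(\bar z)\rangle=\inf_{z\in F}\max_{b\in Q}\langle b,f(z)-f(\bar z)\rangle\ge0 .
$$

So $\bar z$ minimizes some $\langle b,f\rangle$ over $F$. Apply Theorem 3.2(i) to this scalar objective, and use (CQ). ∎

Without such hypotheses the dual can be infeasible. To prove this we need a curve whose difference quotients stay away from each finite-dimensional subspace at all sufficiently small scales, uniformly in the base point.

**Lemma 4.2.** *Let $X$ be a separable Banach space without the RNP. There is a Lipschitz $h:\mathbb R\to X$ such that every finite-dimensional subspace $L\subset X$ admits an $r>0$ with*

$$
\operatorname{dist}(h(t)-h(s),L)\ge2|t-s|\qquad\text{whenever }|t-s|\le r.\tag{4.1}
$$

*For $L=\{0\}$ one can take $r=\infty$.*

*Proof.* Fix a separable closed $1$-norming subspace $V\subset X^*$. Apply Lemma 2.3 to a $1$-Lipschitz curve that is not differentiable almost everywhere. By Pettis' theorem, its density $\phi$ lies outside $X$ on a set of positive measure.

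By Lusin's theorem, there are $\delta\in(0,1/3)$ and a compact set $C$ with $|C|>0$ on which $\phi$ is weak\* continuous and $\operatorname{dist}(\phi,X)>3\delta$. We may assume that every open set meeting $C$ meets it in positive measure. We shall close up the gaps of $C$, after arranging that the values of $\phi$ at the two ends of a gap do not cancel.

**Step 1: Good pairs.** For each $w\in V^*$, the set $\{t\in C\mid\|\phi(t)-w\|\le\delta\}$ is null. Otherwise the mean of $\phi$ over this set would be a point of $X$ within $2\delta$ of the values of $\phi$ there.

Fix $a\in C$. Since $X+\mathbb R\phi(a)$ is separable, it follows that $\operatorname{dist}(\phi(c),X+\mathbb R\phi(a))\ge\delta$ for almost every $c\in C$. For such $c$ and all $\lambda\in[0,1]$,

$$
\operatorname{dist}\big((1-\lambda)\phi(a)+\lambda\phi(c),X\big)\ge\max\{\lambda\delta,\ 3\delta-2\lambda\}\ge\delta^2 .
$$

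Call $\{a,c\}$ *good* if the segment $[\phi(a),\phi(c)]$ has distance at least $\delta^2$ from $X$. Thus each $a\in C$ forms a good pair with almost every $c\in C$.

**Step 2: Enlargement of the gaps.** Choose a good pair $\alpha<\beta$ of density points of $C$. Let $I_1,I_2,\dots$ be the components of $[\alpha,\beta]\setminus C$. Starting from $[\alpha,\beta]$, we successively remove open intervals. At each stage there remain finitely many nondegenerate closed intervals whose endpoints are density points of $C$.

At stage $j$, do nothing if $I_j$ has already been removed. Otherwise $I_j$ lies in a remaining interval $P$. The endpoints of $I_j$ are not density points, so they are interior to $P$. Moreover, $C$ has positive measure immediately to the left and to the right of $I_j$. By Step 1, there is a good pair $a<c$ of density points interior to $P$ with

$$
I_j\subset(a,c),\qquad|C\cap(a,c)|\le4^{-j}|C\cap P| .
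$$

Remove $(a,c)$.

Let $C'\subset C$ be the compact set left after all stages. Every interval $P$ occurring in the construction satisfies $|C'\cap P|\ge\frac23|C\cap P|>0$. Such an interval lies between any two removed intervals. Consequently, if $x<x'$ belong to $C'$ and $|C'\cap[x,x']|=0$, then $(x,x')$ is a removed interval.

**Step 3: The curve.** Define $\kappa:C'\to\mathbb R/|C'|\mathbb Z$ by $\kappa(x):=|C'\cap(-\infty,x]|$. This map is continuous, onto and measure preserving. By Step 2, each fiber is a single point or a good pair. The fiber over $0$ is $\{\alpha,\beta\}$.

Regard $\Phi(\tau):=\phi(\min\kappa^{-1}(\tau))$ as a periodic function on $\mathbb R$, and put

$$
h_1(t):=\frac4{\delta^2}\int_0^t\Phi .
$$

Only countably many fibers have two points, and $\phi$ is an $X$-density. So $h_1$ is an $X$-valued Lipschitz curve.

Fix $L$ and a point $\tau$ of the circle. The weak\* compact convex set $\mathrm{co}\,\phi(\kappa^{-1}(\tau))+\frac{\delta^2}2B_{V^*}$ misses the weak\* closed subspace $L$. So there is a unit vector $v\in V$ that vanishes on $L$ and satisfies $\langle v,\phi\rangle>\delta^2/2$ on $\kappa^{-1}(\tau)$.

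The image under $\kappa$ of $\{x\in C'\mid\langle v,\phi(x)\rangle\le\delta^2/2\}$ is compact and misses $\tau$. Hence $\langle v,\Phi\rangle>\delta^2/2$ on a neighborhood of $\tau$. A Lebesgue number for these neighborhoods gives (4.1) for $h_1$.

Finally, put $h(t):=h_1(t)+tx_0$, where $x_0\in X$ and $\|x_0\|=2+4/\delta^2$. Then $\|h(t)-h(s)\|\ge2|t-s|$ for all $s,t$. The estimate for $h_1$ and $L+\mathbb Rx_0$ gives (4.1) for $h$ and $L$. ∎

**Theorem 4.3** (Dual Infeasibility). *Let $Y$ be any Banach space without the RNP. There are a normal cone $K\subset Y$, closed, convex and with nonempty interior, and a Lipschitz $f:\mathbb R^2\to Y$ such that the unconstrained problem has $\mathcal S^w(RP)=\mathbb R^2$ and*

$$
0\notin\partial_C\langle y^*,f\rangle(z)\qquad\text{for all }z\in\mathbb R^2,\ y^*\in K^+\setminus\{0\}.
$$

*In particular, $\mathcal E(RP)=\mathbb R^2$ and $F_{MW}=\emptyset$.*

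*Proof.* Up to isomorphism, $Y=\mathbb R^2\times Y_1$, where $Y_1$ contains a separable closed subspace $X$ without the RNP. Let $h$ be given by Lemma 4.2. Choose finite-dimensional subspaces $\{0\}=L_0\subset L_1\subset\cdots$ with dense union in $X$. Choose $\infty=r_0>r_1>\cdots\to0$ such that (4.1) holds for $L_k$ and $r_k$. Put $\varepsilon_k:=r_{k+1}/\pi$, and define

$$
K:=\{(\alpha,\beta,x)\mid\operatorname{dist}(x,L_k)\le\alpha+\varepsilon_k\beta\ \text{ for all }k\ge0\},
$$

$$
f(s,t):=(t,\ \arctan s,\ h(t)).
$$

The set $K$ is a closed convex cone, and $e=(1,0,0)$ is an interior point. Letting $k\to\infty$ shows that $\alpha\ge0$ on $K$, so $\alpha>0$ on $\operatorname{int}K$. If $\lambda e\pm(\alpha,\beta,x)\in K$, then $|\alpha|\le\lambda$ and $|\alpha+\varepsilon_0\beta|+\|x\|\le\lambda$. Hence $K$ is normal, and in particular pointed.

Suppose that $f(s,t)-f(s',t')=(\alpha,\beta,x)\in\operatorname{int}K$. Then $\alpha=t-t'>0$ and $\beta<\pi$. Choose $k$ with $r_{k+1}<\alpha\le r_k$. We obtain

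$$
\alpha+\varepsilon_k\beta<\alpha+r_{k+1}<2\alpha\le\operatorname{dist}(x,L_k),
$$

which contradicts the definition of $K$. So every point is weakly efficient.

Let $y^*=(\lambda,\nu,x^*)\in K^+\setminus\{0\}$. Then $\lambda=\langle y^*,e\rangle>0$, and

$$
\langle y^*,f\rangle(s,t)=\lambda t+\nu\arctan s+\langle x^*,h(t)\rangle .
$$

**Case 1:** $\nu\ne0$. Every Clarke subgradient has first coordinate $\nu/(1+s^2)\ne0$.

**Case 2:** $\nu=0$. For $x\in L_k$, both vectors $(0,\|x\|/\varepsilon_k,\pm x)$ belong to $K$. Hence $x^*$ vanishes on every $L_k$, and therefore on $X$. The scalarization equals $\lambda t$, which has no critical point. ∎

Theorems 3.2 and 4.3 give a characterization that requires no Asplund assumption on $Y$.

**Corollary 4.4.** *For a Banach space $Y\ne\{0\}$, the following are equivalent.*

(i) *$Y$ has the RNP.*

(ii) *For every $K$, every $Z$ and every problem (RP), the set $\mathcal E(RP)$ is Gaussian null.*

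(iii) *For every $K$, every unconstrained problem with $\mathcal S^w(RP)=Z=\mathbb R^2$ has a feasible Mond–Weir dual.*

*Remark 4.1.* (i) The plane cannot be replaced by the line in Theorem 4.3. On $\mathbb R$, a scalarization without Clarke critical points is strictly monotone. Since $Q$ is convex, all $\langle b,f\rangle$ would be monotone in the same direction. By (2.1), no point would then be weakly efficient.

(ii) It is known that a space without the RNP contains a Lipschitz curve that, for some $\varepsilon>0$, has no point of $\varepsilon$-differentiability [1, Proposition 2.10]. Lemma 4.2 strengthens this to an estimate that holds at every small scale, uniformly in the base point. A different geometric characterization of the RNP by curves is given in [11].
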